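# A Reflection Proof of the Convergence of the Positive-Indefinite Proximal Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex programs with linear equality constraints and a saddle point, He, Ma and Yuan proved that the proximal augmented Lagrangian method (ALM) converges with the possibly indefinite proximal matrix $D-(1-\tau)\beta A^TA$. Here $D$ is positive definite, $\beta>0$ is the penalty, $\gamma\in(0,2)$ is the dual step size, and $(2+\gamma)/4<\tau<1$. We give a simpler proof. By the parallelogram law, each iteration is a classical positive-definite proximal step with a smaller penalty, taken after the constraint residual has been reflected. The reflection preserves the distance to every solution. Their contraction inequality, with the same matrices, is therefore an instance of the classical one, and no estimate specific to the indefinite case is needed. We also give short proofs that the bound is optimal, both for the generic model and for full Jacobian splitting with blocks of full column rank.

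**Keywords:** Convex programming, augmented Lagrangian method, indefinite proximal term, reflection, Jacobian splitting

## 1 Introduction

The problem studied in this paper is

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\}, \tag{1.1}$$

with a closed proper convex function $\theta$ on $\Re^n$, a closed convex set $\mathcal X\subseteq\Re^n$, and data $A\in\Re^{\ell\times n}$, $b\in\Re^\ell$. Write $r(x)=Ax-b$ for the residual and

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^Tr(x)+\frac\beta2\|r(x)\|^2 \tag{1.2}$$

for the augmented Lagrangian function. We assume that the Lagrangian $\mathcal L_0$ has a saddle point on $\mathcal X\times\Re^\ell$. For a symmetric matrix $P$, definite or not, $\|v\|_P^2$ stands for $v^TPv$.

The ALM of Hestenes [4] and Powell [10] alternates a minimization of (1.2) with a multiplier update. Its proximal version goes back to Rockafellar [12]. Given $\beta>0$, $\gamma\in(0,2)$ and any starting point $(x^0,\lambda^0)$, it computes

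$$x^{k+1}=\arg\min\Big\{\mathcal L_\beta(x,\lambda^k)+\frac12\|x-x^k\|_{D_0}^2\ \Big|\ x\in\mathcal X\Big\}, \tag{1.3a}$$

$$\lambda^{k+1}=\lambda^k-\gamma\beta\, r(x^{k+1}). \tag{1.3b}$$

The classical theory takes $D_0$ positive definite. Since a smaller $D_0$ allows longer primal steps, He, Ma and Yuan [3] considered

$$D_0=D-(1-\tau)\beta A^TA,\qquad D\succ0,\quad \tau\in(0,1), \tag{1.4}$$

and called the result the positive-indefinite proximal ALM (PIDP-ALM). The quadratic part of (1.3a) has Hessian $D+\tau\beta A^TA\succ0$, so $x^{k+1}$ exists and is unique. The main theorem of [3] (Theorems 3.1 and 3.6 there) gives a contraction inequality, and convergence to a saddle point, under the condition

$$\tau>\frac{2+\gamma}{4}. \tag{1.5}$$

The proof in [3] first recasts the iteration as a prediction-correction scheme. It then derives an inequality between indefinite quadratic forms, bounds the term of the wrong sign by Young's inequality, and adds a residual term to both sides to obtain a norm.

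Several other analyses are related.

- Z. Li and Yan [8] recover the case $\gamma=1$ from a more general primal-dual method. They avoid the prediction-correction scheme but retain the other three steps.
- Jiang [5, Proposition 4.2] gives a short argument for the linearized method with $\gamma=1$, in the setting of semidefinite programming. It modifies an indefinite preconditioner, checks that the new metric is positive definite, and absorbs a cross term by Young's inequality.
- The linearized method is also a Chambolle–Pock iteration with extrapolation parameter $1/\gamma$. The larger step sizes for that iteration are established, for more general saddle-point problems, in [7, 9] when $\gamma=1$ and in [1] when $\gamma\in(0,2)$.
- In [2, 6], an indefinite proximal term is offset by the curvature of a majorant of the objective. The penalty plays a similar role below.

Our approach is to remove the indefiniteness from the subproblem before any estimate is made. Up to a constant, the negative term $-\|r(x)-r(x^k)\|^2$ equals the positive term $\|r(x)+r(x^k)\|^2$ minus $2\|r(x)\|^2$. Hence (1.3a) is a positive-definite proximal subproblem with penalty $(2\tau-1)\beta$, centered at the reflected residual $-r(x^k)$. Every solution has residual zero and so lies on the mirror. The classical one-step inequality then gives the theorem, and (1.5) becomes the familiar rule that the dual step be less than twice the penalty:

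$$\gamma\beta<2(2\tau-1)\beta .$$

The theorem and its matrices are due to [3], and the parallelogram law is the identity behind the form of Young's inequality used there. Our contribution is the reduction to the definite case, which to our knowledge is new.

Section 2 proves the classical inequality, and Section 3 deduces the main theorem from it. Section 4 treats the optimality of (1.5), and Section 5 treats full Jacobian splitting. Section 6 concludes. No result of [3] is used in the proofs.

## 2 Preliminaries

### 2.1 Characterization of the saddle points

Let $f$ equal $\theta$ on $\mathcal X$ and $+\infty$ elsewhere. A pair $u^*=(x^*,\lambda^*)$ is a saddle point if and only if

$$A^T\lambda^*\in\partial f(x^*),\qquad Ax^*=b. \tag{2.1}$$

By the definition of a subgradient, this is the variational inequality used in [3]. Its solution set is denoted by $\Omega^*$. The assumption $\Omega^*\ne\emptyset$ is implicit in [3], and convergence to a point of $\Omega^*$ plainly requires it.

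We use three textbook facts about a closed proper convex function $f$ [11, Sections 23–24]:

- The mapping $\partial f$ is monotone.
- The graph of $\partial f$ is closed.
- A point $x$ minimizes $f+q$, with $q$ convex and differentiable, if and only if $-\nabla q(x)\in\partial f(x)$.

### 2.2 The classical one-step inequality

For $w=Bx^k$, the next lemma is the standard estimate for the proximal ALM with proximal matrix $B^TB$; compare [12] and [3, Section 2.3]. The usual proof works for every $w$.

**Lemma 2.1.** *Let $\rho,\alpha>0$, $B\in\Re^{p\times n}$, $w\in\Re^p$ and $\lambda\in\Re^\ell$. Suppose that $x^+$ minimizes $\mathcal L_\rho(x,\lambda)+\frac12\|Bx-w\|^2$ over $\mathcal X$. Put $r^+=r(x^+)$ and $\lambda^+=\lambda-\alpha r^+$. Then, for every $(x^*,\lambda^*)\in\Omega^*$,*

$$\begin{aligned}\|B(x^+-x^*)\|^2+\frac1\alpha\|\lambda^+-\lambda^*\|^2\le{}&\|w-Bx^*\|^2+\frac1\alpha\|\lambda-\lambda^*\|^2\\&-\|w-Bx^+\|^2-(2\rho-\alpha)\|r^+\|^2.\end{aligned} \tag{2.2}$$

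**Proof.** Optimality gives $B^T(w-Bx^+)+A^T(\lambda-\rho r^+)\in\partial f(x^+)$. By (2.1), the monotonicity of $\partial f$ and $A(x^+-x^*)=r^+$, we have

$$2(Bx^+-Bx^*)^T(w-Bx^+)+2(r^+)^T(\lambda-\lambda^*)\ge2\rho\|r^+\|^2 .$$

The first term equals $\|w-Bx^*\|^2-\|B(x^+-x^*)\|^2-\|w-Bx^+\|^2$. The second equals $\frac1\alpha\big(\|\lambda-\lambda^*\|^2-\|\lambda^+-\lambda^*\|^2\big)+\alpha\|r^+\|^2$. □

## 3 Convergence of the PIDP-ALM

Throughout this section, $u^k=(x^k,\lambda^k)$ is generated by (1.3)–(1.4), and $r^k=r(x^k)$.

### 3.1 The key theorem

**Theorem 3.1.** *Let $\beta>0$, $\gamma\in(0,2)$, $D\succ0$ and $\frac{2+\gamma}{4}\le\tau<1$. Then, for every $u^*\in\Omega^*$,*

$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\|u^k-u^{k+1}\|_G^2-(1-\tau)\beta\|r^k+r^{k+1}\|^2, \tag{3.1}$$

*where*

$$H=\begin{pmatrix}D+(1-\tau)\beta A^TA&0\\0&\frac1{\gamma\beta}I\end{pmatrix}\succ0,\qquad G=\begin{pmatrix}D&0\\0&\frac{4\tau-\gamma-2}{\gamma^2\beta}I\end{pmatrix}\succeq0 .$$

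Dropping the last term of (3.1) gives Theorem 3.1 of [3].

### 3.2 A positive-definite expression

Define

$$B=\begin{pmatrix}D^{1/2}\\ \sqrt{(1-\tau)\beta}\,A\end{pmatrix},\qquad w^k=\begin{pmatrix}D^{1/2}x^k\\ \sqrt{(1-\tau)\beta}\,(2b-Ax^k)\end{pmatrix}.$$

Thus $w^k$ is obtained from $Bx^k$ by reflecting $Ax^k$ through $b$, and

$$\|w^k-Bx\|^2=\|x^k-x\|_D^2+(1-\tau)\beta\|r^k+r(x)\|^2 . \tag{3.2}$$

**Lemma 3.2.** *(a) The objective of (1.3a) differs by a constant from $\mathcal L_{(2\tau-1)\beta}(x,\lambda^k)+\frac12\|Bx-w^k\|^2$.*

*(b) If $Ax^*=b$, then $\|w^k-Bx^*\|=\|B(x^k-x^*)\|$.*

**Proof.** (a) Since $A(x-x^k)=r(x)-r^k$, the parallelogram law gives

$$-\|A(x-x^k)\|^2=\|r^k+r(x)\|^2-2\|r(x)\|^2-2\|r^k\|^2 .$$

Insert this into (1.3a), using (1.4). The first term on the right, together with the $D$-term, gives $\frac12\|Bx-w^k\|^2$ by (3.2). The second lowers the penalty from $\beta$ to $\beta-2(1-\tau)\beta=(2\tau-1)\beta$. The third is constant.

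(b) The vectors $w^k-Bx^*$ and $B(x^k-x^*)$ have equal first blocks and opposite second blocks. □

### 3.3 Convergence proof

**Proof of Theorem 3.1.** By Lemma 3.2(a), Lemma 2.1 applies to the step from $u^k$ to $u^{k+1}$ with $w=w^k$, $\rho=(2\tau-1)\beta$ and $\alpha=\gamma\beta$.

Since $H=\operatorname{diag}(B^TB,\alpha^{-1}I)$, the left side of (2.2) is $\|u^{k+1}-u^*\|_H^2$. By Lemma 3.2(b), the first two terms on its right side add up to $\|u^k-u^*\|_H^2$. The last two are the last two terms of (3.1), by (3.2), $2\rho-\alpha=(4\tau-\gamma-2)\beta$ and $r^{k+1}=(\lambda^k-\lambda^{k+1})/(\gamma\beta)$. □

Convergence now follows by the usual Fejér argument.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, and with $\Omega^*\neq\emptyset$, the sequence $\{u^k\}$ converges to a point of $\Omega^*$.*

**Proof.** By (3.1), $\{u^k\}$ is bounded. Summing (3.1) over $k$ shows that $x^k-x^{k+1}\to0$ and $r^k+r^{k+1}\to0$. Since also $r^k-r^{k+1}=A(x^k-x^{k+1})\to0$, we get $r^k\to0$.

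Let $u^{k_j}\to u^\infty$. Then $Ax^\infty=b$. Passing to the limit along $k_j$ in the optimality condition of (1.3a),

$$A^T(\lambda^k-\beta r^{k+1})+D_0(x^k-x^{k+1})\in\partial f(x^{k+1}),$$

gives $A^T\lambda^\infty\in\partial f(x^\infty)$. Hence $u^\infty\in\Omega^*$. By (3.1), $\|u^k-u^\infty\|_H$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

This contains Theorem 3.6 of [3] and completes the proof of the main theorem. The endpoint $\tau=(2+\gamma)/4$ is included for convenience. Convergence there also follows from the strict case, by increasing $\tau$ slightly and decreasing $D$ so that $D_0$ is unchanged.

## 4 Optimality of the condition (1.5)

In [3], optimality is shown by computing the eigenvalues of a scalar example and differentiating one of them. For related spectral examples, see [1, Section 7] and [7, Section 3.2]. The intermediate value theorem replaces this computation and works for every $A$ and $D_0$.

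**Theorem 4.1.** *Fix $A$, $\beta>0$, $\gamma\in(0,2)$ and a symmetric matrix $D_0$ with $D_0+\beta A^TA\succ0$. Put*

$$S=D_0+\frac{2-\gamma}{4}\beta A^TA .$$

*(a) If $S\succ0$, then (1.3) converges to a saddle point, from every starting point, for every problem (1.1) with this $A$ and with $\Omega^*\neq\emptyset$.*

*(b) Otherwise, (1.3) has a divergent sequence of iterates for $\theta=0$, $\mathcal X=\Re^n$, $b=0$.*

**Proof.** (a) Apply Theorem 3.3 with $\tau=(2+\gamma)/4$ and $D=S$.

(b) Let $S(t)=D_0+\beta\big(t+\gamma t(t-1)\big)A^TA$. Then $S(1/2)=S$ is not positive definite, whereas $S(1)\succ0$. By continuity of the smallest eigenvalue, $S(t)v=0$ for some $t\in[1/2,1)$ and $v\ne0$. Set

$$z=\frac t{t-1}\le-1,\qquad x^k=z^kv,\qquad\lambda^k=-\gamma\beta t\,z^kAv,$$

where $z^k$ is the $k$-th power of $z$. Since $t(z-1)=z$, the update (1.3b) holds. Since also $(z-1)(t-1)=1$, the gradient of the objective of (1.3a) at $x^{k+1}$ is

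$$-A^T\lambda^k+\beta A^TAx^{k+1}+D_0(x^{k+1}-x^k)=z^k(z-1)S(t)v=0 .$$

This objective is strongly convex, so (1.3a) holds as well. Because $z\le-1$, the sequence $\{x^k\}$ diverges. □

For the matrix (1.4), we have $S=D-\big(\frac{2+\gamma}4-\tau\big)\beta A^TA$. If $0<\tau<(2+\gamma)/4$ and $A\ne0$, then $S$ is not positive definite for $D=\delta I$ with small $\delta>0$. The constant in (1.5) therefore cannot be lowered. The case $n=\ell=1$, $A=1$ is the example of [3].

## 5 Application to full Jacobian splitting

Suppose that (1.1) separates into $m$ blocks:

$$\theta(x)=\sum_{i=1}^m\theta_i(x_i),\qquad A=(A_1,\dots,A_m),\qquad\mathcal X=X_1\times\dots\times X_m .$$

The proximal Jacobian scheme studied in [3] computes, in parallel for $i=1,\dots,m$,

$$x_i^{k+1}=\arg\min_{x_i\in X_i}\Big\{\mathcal L_\beta(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)+\frac{s\beta}2\|A_i(x_i-x_i^k)\|^2\Big\}, \tag{5.1}$$

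and then performs (1.3b). The convergence statement below, and its reduction to (1.3), are those of [3, Section 5].

**Corollary 5.1.** *Let $\beta>0$ and $\gamma\in(0,2)$. If $\Omega^*\ne\emptyset$, every $A_i$ has full column rank, and $s>\frac{2+\gamma}4m-1$, then the scheme converges to a saddle point. If $-1<s\le\frac{2+\gamma}4m-1$, it diverges for some such problem with $m$ blocks and some starting point.*

**Proof.** Take

$$D_0=\beta\big[(1+s)\operatorname{diag}(A_1^TA_1,\dots,A_m^TA_m)-A^TA\big].$$

The coupling terms in (1.3a) cancel, and (1.3a) splits into the problems (5.1). Also $D_0+\beta A^TA\succ0$ for $s>-1$. For $d=(d_1,\dots,d_m)$, the Cauchy–Schwarz inequality gives

$$\frac1\beta d^TSd=(1+s)\sum_i\|A_id_i\|^2-\frac{2+\gamma}4\Big\|\sum_iA_id_i\Big\|^2\ge\Big(1+s-\frac{2+\gamma}4m\Big)\sum_i\|A_id_i\|^2,$$

with equality when all $A_i$ and $d_i$ are the scalar $1$. Both claims follow from Theorem 4.1. □

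## 6 Conclusions

An iteration of the PIDP-ALM is a reflection of the residual followed by a classical proximal ALM step with penalty $(2\tau-1)\beta$. This gives the convergence theorem of He, Ma and Yuan, with the monotonicity of $\partial f$ as the only inequality behind the contraction estimate. It also accounts for their constants: $H$ is the metric of the classical step, and $\tau>(2+\gamma)/4$ is the classical bound on its dual step size. The argument relies on every solution having the same residual, so we make no claim about inequality constraints or the general saddle-point problems of [1, 7, 9].

## References

[1] S. Banert, M. Upadhyaya and P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.

[2] L. Chen, X. Li, D. Sun and K.-C. Toh, On the equivalence of inexact proximal ALM and ADMM for a class of convex composite programming, arXiv:1803.10803.

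[3] B. S. He, F. Ma and X. M. Yuan, Positive-indefinite proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, Optimization Online, September 2016.

[4] M. R. Hestenes, Multiplier and gradient methods, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

[5] X. Jiang, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035.

[6] M. Li, D. Sun and K.-C. Toh, A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization, arXiv:1412.1911.

[7] Y. Li and M. Yan, On the improved conditions for some primal-dual algorithms, arXiv:2201.00139.

[8] Z. Li and M. Yan, New convergence analysis of a primal-dual algorithm with large stepsizes, arXiv:1711.06785.

[9] Y. Ma, X. Cai, B. Jiang and D. Han, Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM, arXiv:2301.02984.

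[10] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in Optimization (R. Fletcher, ed.), Academic Press, New York, 1969, pp. 283–298.

[11] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[12] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res., 1 (1976), pp. 97–116.
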